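\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}

\title[Abnormal geodesics and stability of accessibility]{Abnormal Geodesics and Stability of Accessibility in Navigation Problems: a Sard Theorem up to Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Zermelo navigation problems, abnormal geodesics, control sets, time minimal value function, Sard theorem.}

\begin{document}

\begin{abstract}
We study Zermelo navigation on a closed manifold, for a smooth current of arbitrary strength and smooth strongly convex velocity sets. A speed of the ship is called critical if some complete abnormal geodesic, optimal in a suitable sense, has a bounded adjoint vector. In dimension at most four, we prove that the critical speeds form a closed set of measure zero, whatever the current. In every dimension, the noncritical speeds are exactly those near which the accessibility relation is a Lipschitz function of the speed. At such a speed there are finitely many control sets, they persist under perturbation, and the time minimal value function grows at most logarithmically at the boundary of its domain. Finally, for an open set of problems in dimension three, the accessibility set is not a union of open simplices in any triangulation.
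\end{abstract}

\maketitle

\section*{Introduction}

This article deals with the time minimal control problem for the system
\begin{equation}\label{eq:sys}
\dot q=W(q)+u,\qquad \|u\|\le\rho,
\end{equation}
on a closed manifold $M$ of dimension $n$. The smooth vector field $W$ is the current, $\|\cdot\|$ is a Riemannian or Finsler norm, and $\rho>0$ is the speed of the ship. By the Maximum Principle, minimizers are projections of integral curves of the Hamiltonian
\[
H(q,p)=p\cdot W(q)+\rho\|p\|.
\]
These projections are the geodesics, called abnormal when $H=0$. We write $T_\rho(a,b)\in[0,\infty]$ for the value function and $A_\rho(a)=\{b;\ T_\rho(a,b)<\infty\}$ for the accessibility set. When the current is stronger than the ship, controllability may fail. The ship can then travel back and forth only within certain regions, the control sets.

Bonnard, Rouot and Wembe \cite{BRW} ask how abnormal geodesics govern accessibility and the regularity of the value function. For planar navigation they describe the cusp of an abnormal geodesic at the edge of the strong current domain, and the discontinuity of $T_\rho$ attached to it. Their analysis is local. We take up the same question globally and in unbounded time.

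On closed orientable surfaces a global theory is due to Davydov \cite{Dav82,Dav94}, see also \cite{DZ}. A generic control system has finitely many transitivity zones, it is structurally stable, and the boundaries of its attainable sets have singularities from a finite list. Arnold \cite{Arn} points out how little is known in higher dimension. There, Colonius and Kliemann \cite{CK} prove that a given control set varies continuously with the size of the control range, outside a countable set of values. This gives neither a bound on the number of control sets nor a rate. For systems with bounded noise, the Hamiltonian description of invariant boundaries is developed in \cite{KLR}, and the persistence of smooth normally hyperbolic boundaries, for maps, in \cite{K+}. Without control, generic finiteness is false in dimension three, by the work of Newhouse \cite{New}.

Our first objective is a finiteness and stability theorem for \eqref{eq:sys} beyond surfaces. We call $\rho$ \emph{critical} if there is a geodesic, defined for all times, that no slower ship can shorten and whose adjoint vector is bounded. Such a geodesic is always abnormal. The results are the following.
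\begin{itemize}
\item The critical speeds form a closed set of zero $n/4$-dimensional Hausdorff measure (Theorem \ref{thm:sard}). For $n\le4$, almost every speed is therefore noncritical, for every smooth current.
\item In any dimension, raising the speed by $\delta$ moves the accessibility relation by $O(\delta)$ if $\rho$ is noncritical, and by at least $c\sqrt\delta$ if $\rho$ is critical (Theorem \ref{thm:dichotomy}).
\item At a noncritical speed the control sets are finite in number and stable. The value function is at most logarithmic in the inverse distance to the boundary of its domain (Theorem \ref{thm:finite}).
\end{itemize}
Whether almost every speed is noncritical for $n\ge5$ is left open. Strong convexity is used throughout, so the single-input systems also treated in \cite{BRW} are not covered.

Our second objective is to show that one part of the planar theory does not extend. For an open set of problems in dimension three, the accessibility set cannot be described by finitely many cells (Theorem \ref{thm:wild}).

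Several ideas come from elsewhere. The use of causality relations for strong currents follows \cite{CJS}. A covering argument limited to low dimension appears in the work of Fathi, Figalli and Rifford on the Mather quotient \cite{FFR}. The passage from the absence of bounded solutions to exponential estimates is that of Sacker and Sell \cite{SS}. Theorem \ref{thm:dichotomy} is a control analogue of the equivalence between Lipschitz shadowing and structural stability \cite{PT}.

Section 1 collects the tools from optimal control. Section 2 introduces critical speeds and proves the Sard theorem. Section 3 derives the consequences for accessibility and for the value function. Section 4 contains the three-dimensional case study.

\section{General concepts and results from optimal control for navigation problems}

\subsection{Notations and concepts}

Let $M$ be closed and connected, with $n\ge2$. A \emph{navigation problem} consists of a smooth vector field $W$ and a smooth strongly convex Finsler norm $\|\cdot\|$, not necessarily symmetric. Every smooth field of strongly convex velocity sets arises in this way. Problems carry the $C^\infty$ topology. For a covector we set $\|p\|=\max_{\|u\|\le1}p\cdot u$. If $p\ne0$, the maximum is attained at a single vector $\nu=\nu(p)$, which depends smoothly on $p$ and determines its direction.

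An auxiliary Riemannian metric provides $|\cdot|$, $\dist$, $\exp$, $\vol$ and the covariant derivative $D_t$. The flow of $W$ is $\varphi_s$. Speeds range over a compact subinterval of $(0,\infty)$, and $c,C$ denote positive constants which may change from line to line. Replacing $W$ by $-W$ and $\|u\|$ by $\|-u\|$ reverses time, so each statement below has a reversed version.

Curves are Lipschitz and have positive duration. The \emph{speed} of a curve $\sigma$ is $\operatorname{ess\,sup}\|\dot\sigma-W(\sigma)\|$. We write
\begin{itemize}
\item $a\to_\rho b$ if $a=b$, or if a curve of speed $\le\rho$ goes from $a$ to $b$;
\item $a\ll_\rho b$ if a curve of speed $<\rho$ goes from $a$ to $b$.
\end{itemize}
The \emph{accessibility relation} is $\mathcal A_\rho=\{(a,b);\ a\to_\rho b\}$. Note that $a\ll_\rho\varphi_sa$ for $s>0$. We use three standard facts, see \cite{AC}.
\begin{enumerate}
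\item[(P1)] Curves of speed $\le\rho$ on a compact interval form a compact set. Hence $T_\rho(a,b)$ is attained when finite, and it is lower semicontinuous in $(\rho,a,b)$.
\item[(P2)] The end points of a curve of duration at least $\tau$ can be moved by a small amount $\eps$, with the same duration and an increase of speed at most $C_\tau\eps$. In particular $\ll_\rho$ is an open relation.
\item[(P3)] (Filippov) Let $\sigma$ have duration $T$ and speed $\le\rho+\eps$, with $\eps>0$. Every point within $\eps$ of $\sigma(0)$ is the origin of a curve of speed $<\rho$ which stays within $Ce^{CT}\eps$ of $\sigma$.
\end{enumerate}
From (P2) and (P3) we get
\begin{equation}\label{eq:push}
a\to_\rho b\ll_\rho b'\quad\text{or}\quad a\ll_\rho b\to_\rho b'\quad\Longrightarrow\quad a\ll_\rho b'.
\end{equation}

\begin{definition}
A \emph{control set} is a maximal nonempty open set any two points of which can be steered to each other.
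\end{definition}

By \eqref{eq:push}, the control sets are the classes of the relation $a\ll_\rho b\ll_\rho a$ on the set $\{a;\ a\ll_\rho a\}$. They are ordered by accessibility. Every point of weak current, where $\|-W\|<\rho$, lies in a control set. If $q_0$ lies in a control set, then $A_\rho(q_0)=\{b;\ q_0\ll_\rho b\}$ is open.

\subsection{Maximum Principle}

An \emph{extremal} of speed $\rho$ is an integral curve $(\gamma,p)$ of $H$ with $p\ne0$. Its control is $\rho\nu(p)$, and $p\cdot\dot\gamma=H$ is constant. Extremals define a flow on the compact manifold $S^*M=\{\|p\|=1\}$, and
\[
\frac{d}{dt}\log\|p\|=\kappa\big(\gamma,p/\|p\|\big)
\]
for a smooth function $\kappa$ on $S^*M$.

By the Maximum Principle \cite{AS}, a time minimal curve lifts to an extremal with $H\ge0$, and a curve ending on the boundary of the accessibility set in fixed time lifts to an extremal.

A curve $\gamma$ of speed $\le\rho$ is called a \emph{limit curve} if $\gamma(s)\ll_\rho\gamma(t)$ holds for no $s<t$. By \eqref{eq:push}, $\gamma(t)$ is then not interior to $A_\rho(\gamma(s))$. So a limit curve lifts to an extremal, unique up to a positive factor on $p$.

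\subsection{Variations of an extremal}

\begin{lemma}\label{lem:var}
Let $(\gamma,p)$ be an extremal of speed $\rho$, and $v$ a Lipschitz vector field along $\gamma$ with $|v|+|D_tv|\le c$. Then $\sigma=\exp_\gamma v$ satisfies
\[
\|\dot\sigma-W(\sigma)\|\le\rho+\frac1{\|p\|}\frac{d}{dt}(p\cdot v)+C\big(|v|^2+|D_tv|^2\big).
\]
\end{lemma}

\begin{proof}
The function $L(q,\dot q)=\|\dot q-W(q)\|$ is smooth near the compact set $\{L=\rho\}$. In coordinates, an extremal satisfies $p=\|p\|L_{\dot q}$ and $\dot p=\|p\|L_q$. The first order term in Taylor's formula is therefore $L_qv+L_{\dot q}\dot v=\|p\|^{-1}\frac{d}{dt}(p\cdot v)$.
\end{proof}

We shall prescribe $p\cdot v$ by writing $v=(p\cdot v)\nu/\|p\|+w$ with $w\in\ker p$.

\begin{lemma}\label{lem:first}
Let $(\gamma,p)$ be an extremal of speed $\rho$ on $[0,T]$. Let $a(\eps),b(\eps)$ be smooth curves with $a(0)=\gamma(0)$ and $b(0)=\gamma(T)$, and let $\tau,\omega\in\mathbb R$ satisfy
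\[
p(T)\cdot b'(0)-p(0)\cdot a'(0)<\tau H+\omega\int_0^T\|p\|\,dt.
\]
Then, for small $\eps>0$, a curve of speed $<\rho+\eps\omega$ goes from $a(\eps)$ to $b(\eps)$ in time $T+\eps\tau$.
\end{lemma}

\begin{proof}
By hypothesis there are $\eta>0$ and a field $v$ with end values $a'(0),b'(0)$ such that $\frac d{dt}(p\cdot v)=\tau H/T+(\omega-\eta)\|p\|$. Travel along $\exp_\gamma(\eps v)$ in time $T+\eps\tau$. The change of time adds $-\eps\tau H/(T\|p\|)$ to $L$ at first order, so the speed is at most $\rho+\eps(\omega-\eta)+O(\eps^2)$. The end points are correct up to $O(\eps^2)$, and (P2) adjusts them.
\end{proof}

Keeping the end points fixed and taking $\omega=0$, we see that limit curves are abnormal.

The next lemma says from how far a ship with a little spare speed can catch up with a geodesic.

\begin{lemma}\label{lem:capture}
There is a constant $C_1$ with the following property. Let $(\gamma,p)$ be an extremal of speed $\rho$ with $\|p(0)\|=1$ and $\|p(t)\|\ge1/K$ for $t\ge0$. Let $\eps,\delta>0$ be small in terms of $K$, and let $\dist(a,\gamma(0))\le\eps$.
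\begin{enumerate}
\item Suppose that for some $\ell>1$
\begin{equation}\label{eq:capture}
\delta\int_1^\ell\|p\|\,dt\ge C_1\eps,\qquad C_1\eps\int_1^\ell\frac{dt}{\|p\|}\le1.
\end{equation}
Then $a\ll_{\rho+\delta}\gamma(t)$ for some $t$. This applies whenever $\eps\le\sqrt\delta/(C_1K)$.
\item If $\|p(t)\|$ grows exponentially as $t\to+\infty$ and $\eps$ is small enough, then $a$ is the origin of a curve $\sigma$ of speed $\le\rho$ with $\dist(\sigma(t),\gamma(t))\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $\sigma=\exp_\gamma v$ with $\sigma(0)=a$, and put $h=p\cdot v$. Fix a constant $\alpha$ such that $|h(0)|\le(\alpha-1)\eps$.

On $[0,1]$, let $h$ decrease affinely to $-\alpha\eps$, and bring the component of $v$ in $\ker p$ to zero. This can be done with $|v|+|D_tv|\le C\eps$. By Lemma \ref{lem:var} the speed is at most $\rho-c\eps+C\eps^2<\rho$.

For $t\ge1$ take $v=h\nu/\|p\|$ with
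\[
h(t)=-\alpha\eps+\frac\delta2\int_1^t\|p\|-\beta\eps^2\int_1^t\frac1{\|p\|},
\]
where $\beta$ is a constant to be chosen. Assume $\beta K\eps\le\alpha$. As long as $-2\alpha\eps\le h\le0$, we have $|v|+|D_tv|\le C(\delta+\alpha\eps/\|p\|)$, with $C$ independent of $\beta$. Lemma \ref{lem:var} then bounds the speed by
\[
\rho+\frac\delta2-\frac{\beta\eps^2}{\|p\|^2}+C'\Big(\delta^2+\frac{\alpha^2\eps^2}{\|p\|^2}\Big).
\]
With $\beta=C'\alpha^2$ this is at most $\rho+3\delta/4$ for small $\delta$.

Put $C_1=\max(4\alpha,\beta/\alpha)$. Under \eqref{eq:capture} we have $h\ge-2\alpha\eps$ on $[1,\ell]$ and $h(\ell)\ge0$. So $\sigma$ meets $\gamma$ at the first zero of $h$ after time $1$. If $\eps\le\sqrt\delta/(C_1K)$, then \eqref{eq:capture} holds with $\ell=1+C_1K\eps/\delta$.

For the second assertion, use the same formulas with $\delta=0$ and $C_1\eps\int_1^\infty\|p\|^{-1}\le1$. Then $h$ stays in $[-2\alpha\eps,-\alpha\eps]$ and $v\to0$.
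\end{proof}

\section{Abnormal geodesics and critical speeds}

\subsection{Lines}

\begin{definition}
A \emph{line} of speed $\rho$ is an extremal $(\gamma,p)$ defined on $\mathbb R$ such that, for $s<t$, no curve of speed $<\rho$ goes from $\gamma(s)$ to $\gamma(t)$ in time less than $t-s$. The speed $\rho$ is \emph{critical} if some line satisfies $\sup_t\|p(t)\|<\infty$.
\end{definition}

Complete limit curves lift to lines. By (P2), a limit of lines is a line, also when the speed and the problem vary. The same is true for a limit of time minimal extremals defined on intervals exhausting $\mathbb R$. In particular the lines of speed $\rho$ fill a compact invariant set $\mathcal L_\rho\subset S^*M$.

\begin{lemma}\label{lem:closed}
Being critical is a closed condition on the problem and the speed.
\end{lemma}

\begin{proof}
Shift and rescale each bounded line so that $\|p(0)\|=1$ and $\|p\|\le2$. A subsequence converges to a line with the same bounds.
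\end{proof}

\begin{remark}\label{rem:examples}
In the Riemannian case, a critical point of $\|W\|^2$ at which $\|W\|=\rho$ carries a constant abnormal extremal. These are singular points of the geodesic flow with a zero eigenvalue, as met in \cite{BRW}. Such an extremal is a line when the point lies in no control set, and then $\rho$ is critical.

Some exceptional speeds cannot be avoided. On a flat torus take $W=f(x_1)\partial_{x_1}$, where $f-\rho$ changes sign infinitely often and $f<-\rho$ somewhere. The components of $\{|f|<\rho\}$ are then infinitely many control sets.
\end{remark}

\subsection{Recurrent lines}

For an ergodic invariant probability $\mu$ on $\mathcal L_\rho$, we write $\kappa(\mu)=\int\kappa\,d\mu$, and $Q_\mu\subset M$ for the projection of its support.

\begin{lemma}\label{lem:erg}
Let $\mu$ be such a measure.
\begin{enumerate}
\item For $y,y'\in Q_\mu$ we have $y\ll_{\rho+\delta}y'$ for all $\delta>0$, and never $y\ll_\rho y'$. In particular the lines in $\supp\mu$ are abnormal.
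\item If $\kappa(\mu)>0$, there are $y\in Q_\mu$ and a ball $B$ centered at $y$ such that $y\in\overline{A_\rho(a)}$ for all $a\in B$. If $\kappa(\mu)<0$, the same holds in reversed time.
\item If $\kappa(\mu)=0$, then $\supp\mu$ contains a line with $\|p(t)\|\le\|p(0)\|$ for all $t$, and a line with $\|p(t)\|\ge\|p(0)\|$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $\mu$-typical line $(\gamma,p)$. Both its halves are dense in $\supp\mu$, and $\log\|p(t)\|=\kappa(\mu)t+o(t)$ as $t\to\pm\infty$.

The curve $\gamma$ has arbitrarily long arcs with ends arbitrarily close to $y$ and $y'$. By (P2), $y\ll_{\rho+\delta}y'$. If $y\ll_\rho y'$, then (P2) would shorten these arcs with speed $<\rho$, which is impossible for a line. This proves (1).

For (2), take $y=\gamma(0)$, apply Lemma \ref{lem:capture}(2), and use that $\gamma$ returns arbitrarily close to $y$.

For (3), let $t_\eta$ maximize $\log\|p(t)\|-\eta|t|$, where $\eta>0$. Then $\|p(t_\eta+t)\|\le e^{\eta|t|}\|p(t_\eta)\|$ for all $t$. A limit of the shifted and rescaled lines, as $\eta\to0$, is the first line. The second is obtained by minimizing $\log\|p(t)\|+\eta|t|$.
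\end{proof}

\begin{definition}
The speed $\rho$ is \emph{neutral} if $\mathcal L_\rho$ carries an ergodic measure with $\kappa(\mu)=0$. It is a \emph{plateau} if there is a nonempty open set $O\subset M\times M$ whose pairs all satisfy $a\ll_{\rho+\delta}b$ for every $\delta>0$, while none satisfies $a\ll_\rho b$.
\end{definition}

Distinct plateaux have disjoint sets $O$, so there are at most countably many. Neutral speeds are critical, by Lemma \ref{lem:erg}(3).

\begin{proposition}\label{prop:alt}
A line with bounded adjoint vector is abnormal. A critical speed is neutral or is a plateau.
\end{proposition}

\begin{proof}
Let $(\gamma,p)$ be a line with $\|p\|$ bounded. Any limit of its forward time averages is an invariant measure with $\int\kappa\le0$. So its $\omega$-limit set in $S^*M$ supports an ergodic measure $\mu_+$ with $\kappa(\mu_+)\le0$. Likewise its $\alpha$-limit set supports an ergodic measure $\mu_-$ with $\kappa(\mu_-)\ge0$. Since $H/\|p\|$ vanishes on $\supp\mu_+$ and $\|p\|$ is bounded, the constant $H$ is zero.

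Assume that $\rho$ is not neutral. Lemma \ref{lem:erg}(2) gives points $y_\pm\in Q_{\mu_\pm}$ and balls $B_\pm$. The open set
\[
O=\{(a,b)\in B_-\times B_+;\ y_-\ll_\rho a,\ b\ll_\rho y_+\}
\]
contains $(\varphi_sy_-,\varphi_{-s}y_+)$ for small $s>0$. Let $(a,b)\in O$. From $a$ one reaches points arbitrarily near $y_-$, and $b$ is reached from points arbitrarily near $y_+$. Moreover $\gamma$ has arbitrarily long arcs with ends arbitrarily near $y_-$ and $y_+$. By (P2), $a\ll_{\rho+\delta}b$ for all $\delta>0$. If $a\ll_\rho b$, then $y_-\ll_\rho y_+$, and these arcs could be shortened. Hence $\rho$ is a plateau.
\end{proof}

\subsection{The Sard theorem}

\begin{theorem}\label{thm:sard}
For every navigation problem on a closed manifold of dimension $n$, the set of critical speeds is closed in $(0,\infty)$ and has zero $n/4$-dimensional Hausdorff measure. If $n\le4$, it has zero Lebesgue measure.
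\end{theorem}

\begin{proof}
By Lemma \ref{lem:closed} and Proposition \ref{prop:alt}, it is enough to treat the neutral speeds in a compact interval. Periodic extremals are handled by the classical Sard theorem. To each remaining speed we attach a tube, of volume much larger than $\delta^{n/4}$, so that speeds at distance at least $\delta$ have disjoint tubes.

\smallskip
\emph{Periodic extremals.}
Let $P$ be the set of speeds having an abnormal extremal for which $(\gamma,p)$ is periodic or constant. Let $(q',p')$ be the image of $(q,p)$ under the flow of $H$ at time $T>0$, viewed as a function of $(q,p,T,\rho)$. Since $H$ is homogeneous of degree one in $p$, the action $\int(p\cdot\dot q-H)\,dt$ vanishes along extremals. Its variation gives
\[
p'\cdot dq'-p\cdot dq=H\,dT+\Big(\int_0^T\|p\|\,dt\Big)d\rho.
\]
In a chart put $G=p\cdot(q'-q)$. At a periodic abnormal extremal, $G=0$ and $dG$ is a positive multiple of $d\rho$. So $\{G=0\}$ is a smooth hypersurface near this point, and the point is critical for the restriction of $\rho$. The critical values of a $C^\infty$ function have Hausdorff dimension zero \cite[3.4.3]{Fed}. Hence $P$ has dimension zero.

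\smallskip
\emph{Choice of a line.}
For each neutral $\rho\notin P$, fix a measure $\mu$ with $\kappa(\mu)=0$, write $Q=Q_\mu$, and fix a line in $\supp\mu$ with
\[
\|p(t)\|\ge\|p(0)\|=1\qquad(t\in\mathbb R).
\]
Its orbit in $S^*M$ is neither periodic nor stationary. Otherwise $\|p\|$ would be multiplied by a fixed factor at each period, the lower bound would force this factor to be $1$, and $\rho$ would belong to $P$.

The curve $\gamma$ is injective. Indeed, suppose $\gamma(s)=\gamma(t)$ with $s<t$, and delete the arc between these times. The resulting curve lies in $Q$, so it is a limit curve by Lemma \ref{lem:erg}(1). It lifts to an extremal, so its control is continuous. Then $p(s)$ and $p(t)$ have the same direction, and the orbit is periodic.

\smallskip
\emph{Tubes.}
Let $X(t,\eps)$ be the set of points $\sigma(0)$, where $\sigma:[-1,1]\to M$ has speed $\le\rho+\eps$ and $\sigma(\pm1)=\gamma(t\pm1)$. For small $\eps$,
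\begin{equation}\label{eq:box}
X(t,\eps)\supset\exp_{\gamma(t)}\big\{v;\ |v|\le c\sqrt\eps,\ |p(t)\cdot v|\le c\,\eps\|p(t)\|\big\}.
\end{equation}
To see this, extend $v$ to a field on $[t-1,t+1]$ vanishing at both ends, with $p\cdot v$ affine on each half and $|v|+|D_tv|\le Cc\sqrt\eps$. Lemma \ref{lem:var} gives the speed bound when $c$ is small.

Let $\Delta$ be a finite union of disjoint compact intervals on which $\dot\gamma\ne0$. Since $H=0$, we have $\dot\gamma\in\ker p$. Transversally to $\gamma$, the set \eqref{eq:box} thus has $n-2$ directions of width $\sqrt\eps$ and one of width $\eps$. As $\gamma$ is injective, tubular coordinates around $\gamma(\Delta)$ give, for all small enough $\eps$,
\begin{equation}\label{eq:vol}
\vol\bigcup_{t\in\Delta}X(t,\eps)\ge c\operatorname{length}(\gamma|_\Delta)\,\eps^{n/2},
\end{equation}
with $c$ independent of $\Delta$.

\smallskip
\emph{Disjointness.}
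Let $C_2$ be the constant given by (P3) for duration $2$, in both time directions. Call a time $t$ \emph{$(\eps,\delta)$-good} if, with speed $<\rho+\delta$,
\begin{itemize}
\item every point within $C_2\eps$ of $\gamma(t+1)$ can be steered to $Q$;
\item every point within $C_2\eps$ of $\gamma(t-1)$ can be reached from $Q$.
\end{itemize}
Let $\rho'\ge\rho+\delta$ be another neutral speed outside $P$, with line $\gamma'$ and tubes $X'$. We claim that $X(t,\eps)\cap X'(t',\eps)=\emptyset$ for every good $t$ and every $t'$.

Suppose there is a common point. Switching curves there, we get two curves of duration $2$ and speed $\le\rho'+\eps$. One goes from $\gamma'(t'-1)$ to $\gamma(t+1)$, the other from $\gamma(t-1)$ to $\gamma'(t'+1)$. By (P3) and goodness, there are $y,y'\in Q$ with
\[
\gamma'(t'-1)\ll_{\rho'}y,\qquad y'\ll_{\rho'}\gamma'(t'+1).
\]
Since $\rho'>\rho$, Lemma \ref{lem:erg}(1) gives $y\ll_{\rho'}y'$. Thus $\gamma'(t'-1)\ll_{\rho'}\gamma'(t'+1)$, which contradicts the same lemma at speed $\rho'$.

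For $\lambda>0$, let $Y(\rho,\lambda,\delta)$ be the union of the sets $X(t,\lambda\sqrt\delta)$ over all $(\lambda\sqrt\delta,\delta)$-good times. By the claim, for fixed $\lambda$ and $\delta$, these unions are disjoint for speeds at distance at least $\delta$. Using inner volume, put
\[
V(\rho,\lambda)=\liminf_{\delta\to0}\delta^{-n/4}\vol Y(\rho,\lambda,\delta).
\]

\smallskip
\emph{Case 1: $\|p(t)\|\to\infty$ as $|t|\to\infty$.}
Fix a compact interval $\Delta$ on which $\dot\gamma\ne0$, and let $K$ bound $\|p\|$ on its $1$-neighbourhood. Let $\lambda$ be arbitrary and $t\in\Delta$. Apply Lemma \ref{lem:capture}(1) from time $t+1$, with $\eps=C_2\lambda\sqrt\delta$ and $\ell=1+C_1K\eps/\delta$. The first condition in \eqref{eq:capture} holds. The integral in the second is $o(\ell)=o(\delta^{-1/2})$, uniformly in $t\in\Delta$, so the second holds for small $\delta$. The same applies in reversed time from $t-1$. Hence all times in $\Delta$ are good for small $\delta$, and \eqref{eq:vol} yields
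\[
V(\rho,\lambda)\longrightarrow\infty\qquad\text{as }\lambda\to\infty.
\]

\smallskip
\emph{Case 2: $\|p\|$ is bounded along an unbounded sequence of times.}
There are then a number $K$ and infinitely many disjoint unit intervals on whose $1$-neighbourhoods $\|p\|\le K$. The lengths of $\gamma$ on these intervals are bounded below. Otherwise a limit of shifts would be an abnormal line with $\|p\|\ge1$ whose projection is constant on an interval. Its control would be constant there, so it would be stationary in $S^*M$, and $\rho$ would belong to $P$.

By Lemma \ref{lem:capture}(1), all times in these intervals are $(\lambda\sqrt\delta,\delta)$-good for small $\delta$, provided $\lambda\le1/(C_1C_2K)$. We can choose $\Delta$ in \eqref{eq:vol} with arbitrarily large length. Therefore
\[
V(\rho,1/m)=\infty\qquad\text{for some integer }m.
\]

\smallskip
\emph{Counting.}
Fix $\lambda$ and $N$. Let $E_k$ be the set of speeds with $\vol Y(\rho,\lambda,\delta)\ge N\delta^{n/4}$ for all $\delta\le1/k$. By disjointness, a $\delta$-separated subset of $E_k$ has at most $\vol(M)/(N\delta^{n/4})$ elements. So $E_k$ is covered by that many intervals of length $2\delta$, and $\mathcal H^{n/4}(E_k)\le C/N$. Hausdorff outer measure is continuous along increasing unions of arbitrary sets. Hence
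\[
\mathcal H^{n/4}\{\rho;\ V(\rho,\lambda)>N\}\le C/N,
\]
with $C$ independent of $\lambda$.

The speeds of Case 2 thus form a countable union of null sets. Those of Case 1 lie, for every $N$, in the increasing union over $m$ of the sets $\bigcap_{\lambda\ge m}\{V(\cdot,\lambda)>N\}$. This union has measure at most $C/N$, so they also form a null set.
\end{proof}

\section{Accessibility and the time minimal value function}

Except in Corollary \ref{cor:main}, the dimension is arbitrary in this section.

\subsection{Dependence on the speed}

\begin{theorem}\label{thm:dichotomy}
\begin{enumerate}
\item If $\rho$ is not critical, there are $c,C,s_0>0$ such that, for $|r-\rho|\le s_0$ and $0<s\le s_0$,
\begin{equation}\label{eq:main}
a\to_rb\quad\Longrightarrow\quad T_{r-cs}(\varphi_{-s}a,\varphi_sb)\le C|\log s|.
\end{equation}
In particular $r\mapsto\mathcal A_r$ is Lipschitz near $\rho$ for the Hausdorff distance.
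\item If $\rho$ is critical, there is $c>0$ such that the Hausdorff distance between $\mathcal A_{\rho+\delta}$ and $\mathcal A_\rho$ is at least $c\sqrt\delta$ for all small $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Estimate of the adjoint vector.}
Let $\rho$ be noncritical. There are $\ell>0$ and $s_0<\min(1/2,\rho/4)$ with the following property. If $(\gamma,p)$ is a time minimal extremal on $[0,T]$, of speed within $2s_0$ of $\rho$, and if $t\in[\ell,T-\ell]$, then $\|p(t')\|\ge2\|p(t)\|$ for some $t'$ with $|t'-t|\le\ell$. Indeed, a sequence of counterexamples with $\ell\to\infty$ and $s_0\to0$ would converge, after shifting and rescaling, to a line of speed $\rho$ with $\|p\|\le2$.

Iterate this until the time is within $\ell$ of an end of $[0,T]$. With $\lambda=\ell^{-1}\log2$, we obtain
\[
\|p(t)\|\le C\big(e^{-\lambda t}\|p(0)\|+e^{-\lambda(T-t)}\|p(T)\|\big).
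\]
Put $m=\|p(0)\|+\|p(T)\|$. Integrating, and evaluating $H$ at $T/2$, we get
\begin{equation}\label{eq:adj}
\int_0^T\|p\|\,dt\le C_3m,\qquad0\le H\le C_3m\,e^{-\lambda T/2}.
\end{equation}

\smallskip
\emph{Descent.}
Fix $c\le1$ with $2cC_3<\rho/2$, and let $a\to_rb$. The function
\[
g(s)=T_{r-cs}(\varphi_{-s}a,\varphi_sb),\qquad0\le s\le s_0,
\]
is lower semicontinuous, and $g(0)<\infty$. Suppose $0<g(s)<\infty$, and take a time minimal extremal of duration $T=g(s)$. Move its ends with velocities $-W$ and $W$. The left side of the inequality in Lemma \ref{lem:first} is
\[
p(T)\cdot W+p(0)\cdot W=2H-(r-cs)m\le2H-\rho m/2.
\]
By \eqref{eq:adj}, the inequality holds with $\omega=-c$ and $\tau=2-ce^{\lambda T/2}$. If instead $g(s)=0$, drifting with the current gives $g(s+\eps)\le2\eps$. In both cases, for small $\eps>0$,
\begin{equation}\label{eq:dini}
g(s+\eps)\le g(s)+\eps F(g(s)),\qquad F(x)=3-ce^{\lambda x/2}.
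\end{equation}

Let $G(s)=C_4+\frac2\lambda\log\frac1s$, with $C_4$ so large that $F(G)<G'$ on $(0,s_0]$. By \eqref{eq:dini}, $g\le G$ near $0$. If $g\le G$ on $(0,s_1)$, then $g(s_1)\le G(s_1)$ by semicontinuity. By \eqref{eq:dini} again, the inequality extends beyond $s_1$, whether or not it is strict at $s_1$. So $g\le G$ on $(0,s_0]$, which proves \eqref{eq:main}.

\smallskip
\emph{Critical speeds.}
Suppose $\rho$ is a plateau, with open set $O$. Then $O\subset\mathcal A_{\rho+\delta}$. Also $O\cap\mathcal A_\rho=\emptyset$, since for $(a,b)\in O\cap\mathcal A_\rho$ the nearby pair $(\varphi_{-s}a,\varphi_sb)$ would be related by $\ll_\rho$. The Hausdorff distance is then bounded below.

Suppose $\rho$ is neutral, and take the line of Lemma \ref{lem:erg}(3) with $\|p\|\ge\|p(0)\|=1$. Put $\eps=c\sqrt\delta$ with $c$ small, and
\[
a=\exp_{\gamma(0)}(-\eps\nu),\qquad b=\exp_{\gamma(0)}(\eps\nu).
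\]
Lemma \ref{lem:capture}(1), in both time directions, and Lemma \ref{lem:erg}(1) give $a\ll_{\rho+\delta}b$.

Let $(a',b')$ be within $c'\eps$ of $(a,b)$, with $c'$ small. Write $a'=\exp_{\gamma(0)}v$, so that $p(0)\cdot v\le-\eps/2$. Extend $v$ to $[-1,0]$ with $v(-1)=0$, $p\cdot v$ affine and $|v|+|D_tv|\le C\eps$. Lemma \ref{lem:var} gives $\gamma(-1)\ll_\rho a'$. In the same way $b'\ll_\rho\gamma(1)$. Since $\gamma$ is a limit curve, $(a',b')\notin\mathcal A_\rho$.
\end{proof}

\subsection{Control sets and growth of the value function}

\begin{theorem}\label{thm:finite}
Let $\rho$ be noncritical.
\begin{enumerate}
\item There are finitely many control sets. For every nearby problem and speed, the ordered set of control sets is isomorphic to the given one.
\item If $(a,b)$ is at distance $d>0$ from the complement of $\mathcal A_\rho$, then
\[
T_\rho(a,b)\le C\big(1+\log^+(1/d)\big).
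\]
\item Let $q_0$ lie in a control set, and put $d(q)=\dist(q,M\setminus A_\rho(q_0))$. On $A_\rho(q_0)$,
\[
c\log^+\frac1{d(q)}-C\le T_\rho(q_0,q)\le C\Big(1+\log^+\frac1{d(q)}\Big).
\]
For every nearby problem and speed, the accessibility set of $q_0$ is the image of $A_\rho(q_0)$ under a homeomorphism of $M$ close to the identity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_1<r_2$ be such that $[r_1,r_2]$ contains no critical speed. Each control set of speed $r_1$ is contained in one of speed $r_2$. We first show that this map is an isomorphism of ordered sets.

\smallskip
\emph{No control set is born.}
Let $D$ be a control set of speed $r_2$, and put
\[
r_*=\inf\{r;\ a\ll_ra\text{ for some }a\in D\}<r_2.
\]
Suppose $r_*\ge r_1$. Take loops in $D$ with speeds tending to $r_*$, extended periodically. By (P2), a neighbourhood of fixed radius of each loop lies in $D$, so the loops stay in a compact set $Z\subset D$. By (P1), the complete curves of speed $\le r_*$ in $Z$ form a nonempty set, compact for local uniform convergence and invariant under shifts. It contains a recurrent curve $\gamma$.

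If $\gamma(s)\ll_{r_*}\gamma(t)$ with $s<t$, choose $t'>t$ with $\gamma(t')$ close to $\gamma(s)$. Then $\gamma(t')\ll_{r_*}\gamma(t)\to_{r_*}\gamma(t')$, which contradicts the definition of $r_*$ by \eqref{eq:push}. So $\gamma$ is a limit curve, and $\mathcal L_{r_*}$ carries an ergodic measure $\mu$ with $Q_\mu\subset Z$.

Suppose $\kappa(\mu)>0$. Take $y$ and $B$ as in Lemma \ref{lem:erg}(2), and $a=\varphi_sy\in B\cap D$ with $s>0$ small. Every $y'$ near $y$ satisfies $y'\ll_{r_*}a$, and some such $y'$ is accessible from $a$. Hence $a\ll_{r_*}a$, the same contradiction. The case $\kappa(\mu)<0$ is symmetric. So $r_*$ is neutral, hence critical, contrary to our assumption.

Therefore $D$ contains a loop of speed $<r_1$, and the map is onto. By (P2), $D$ also contains a ball whose radius is independent of $D$. So there are finitely many control sets of speed $r_2$, and we may take $r_2=\rho$.

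\smallskip
\emph{No passage is opened.}
Let $a,b$ belong to control sets of speed $r_1$. Suppose that $a\to_{r_2}b$ but not $a\to_{r_1}b$. Then $r_*=\inf\{r;\ a\to_rb\}$ lies in $[r_1,r_2]$. For small $s$, the points $\varphi_sa$ and $\varphi_{-s}b$ stay in the control sets of $a$ and $b$. So $\varphi_sa\to_r\varphi_{-s}b$ for all $r>r_*$. Applying \eqref{eq:main} at the noncritical speed $r_*$ gives $a\to_{r-cs}b$. For $r$ close to $r_*$, this contradicts the definition of $r_*$. The map is thus injective and an isomorphism for the order.

\smallskip
\emph{Perturbation.}
Fix a small $\eta>0$. By Lemma \ref{lem:closed}, $[\rho-2\eta,\rho+2\eta]$ contains no critical speed for any nearby problem. Let $\mathcal D_r$ and $\mathcal D'_r$ be the ordered sets of control sets for the given and the nearby problem. The inclusions of velocity sets give order preserving maps
\[
\mathcal D_{\rho-2\eta}\to\mathcal D'_{\rho-\eta}\to\mathcal D_\rho\to\mathcal D'_{\rho+\eta}.
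\]
The composition of any two consecutive maps is an isomorphism, so each map is one. This proves (1).

\smallskip
\emph{Value function.}
In (2), take $s=\min(s_0,c'd)$ with $c'$ small. Then $(\varphi_sa,\varphi_{-s}b)\in\mathcal A_\rho$, and \eqref{eq:main} gives the bound. The upper bound in (3) follows in the same way, because $\varphi_sq_0\to_\rho q_0$ for small $s$.

For the lower bound, let $B\subset A_\rho(q_0)$ be a ball centered at $q_0$, and put $T=T_\rho(q_0,q)$. By (P3) in reversed time, every point within $ce^{-CT}$ of $q$ is accessible from $B$. Hence $d(q)\ge ce^{-CT}$.

\smallskip
\emph{Homeomorphism.}
For small $\eta$, put $E=A_{\rho-\eta}(q_0)$. Let $E'$ be the accessibility set of $q_0$ for a sufficiently close problem and speed. Then $E\subset E'\subset A_{\rho+\eta}(q_0)$. By \eqref{eq:main} applied to $a=\varphi_sq_0$, we have $\varphi_s(E')\subset E$ for $s=2\eta/c$.

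Both $E$ and $E'$ are open. Since $W$ is interior to the velocity sets, $\varphi_t$ maps the closure of each into itself, and in fact into its interior, for $t>0$. Consequently $(t,x)\mapsto\varphi_tx$ identifies $\mathbb R\times\partial E$ with an open subset of $M$, which contains $E'\setminus E$. In these coordinates $E=\{t>0\}$ and $E'=\{t>\theta(x)\}$, with $-s\le\theta\le0$. The graph of $\theta$ is the compact set $\partial E'$, so $\theta$ is continuous. A map which is piecewise affine in $t$ and is the identity for $|t|\ge2s$ carries $E$ to $E'$. The same applies to $E'=A_\rho(q_0)$, and composing the two maps ends the proof.
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\le4$. For every navigation problem, the conclusions of Theorems \ref{thm:dichotomy}(1) and \ref{thm:finite} hold for an open set of speeds of full measure. For a fixed norm and speed, they hold for an open dense set of smooth currents.
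\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:sard}. In the second, openness is Lemma \ref{lem:closed}. For density, a change of time shows that $\rho$ is critical for the current $kW$ exactly when $\rho/k$ is critical for $W$. We can therefore take $k$ arbitrarily close to $1$.
\end{proof}

\section{A case study in dimension three}

The preceding results do not make accessibility sets finite unions of cells. We show that the points of the boundary where the value function is continuous can form a spiral. The persistence of the smooth sphere $\Sigma$ below is the continuous time version of the argument of \cite{K+}.

\subsection{The model}

Let $M=\mathbb R^3/(10\mathbb Z)^3$, with the Euclidean norm and $\rho=1$. On the unit sphere $S^2$, start from a gradient field with one source $x_s$, one saddle and two sinks. Replace one sink by an attracting cycle $\Gamma$ surrounding a new source. This gives a Morse--Smale field $V$.

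Let $K$ be the complement of the unstable manifold of $x_s$. It is the union of the closed disc bounded by $\Gamma$ and the closure of the unstable manifold of the saddle. One separatrix spirals onto $\Gamma$ from outside, so $K$ is not locally connected.

Take a current which, on the ball $|q|\le3$, equals
\[
W_0(q)=-q+\eps\chi(|q|)\,V(q/|q|).
\]
Here $\chi$ is a cutoff function equal to $1$ near $1$ and supported in $(1/2,3/2)$, and $\eps>0$ is small.

\subsection{The inaccessible part of the boundary}

\begin{theorem}\label{thm:wild}
There is a nonempty open set of pairs $(W,q_0)$ on $M$ such that, with $A=A_1(q_0)$, the set $\overline A\setminus A$ is compact and not locally connected. It is exactly the set of points of $\partial A$ where $T_1(q_0,\cdot):M\to[0,\infty]$ is continuous. No triangulation of $M$ has $A$ as a union of open simplices.
\end{theorem}

\begin{proof}
\emph{An invariant sphere.}
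For $W=-q$, the extremal flow on unit covectors is $\dot q=p-q$, $\dot p=0$. The sphere $N=\{q=p\}$ consists of equilibria and is normally attracting at rate $1$. By persistence of normally hyperbolic manifolds \cite{HPS}, every $W$ close to $-q$ on the ball has a locally unique invariant manifold $N_W$. It is $C^3$-close to $N$ and depends continuously on $W$.

Let $\Phi_t$ be the flow on $S^*M$, and $\theta=p\cdot dq$. The flow of $H$ preserves the Liouville form, so for $\xi$ tangent to $N_W$,
\[
\theta(\xi)=\frac{|p(-t)|}{|p(0)|}\,\theta(D\Phi_{-t}\xi).
\]
For $W$ close to $-q$, the ratio is at most $e^{-t/2}$ and $|D\Phi_{-t}\xi|\le Ce^{t/4}|\xi|$. Hence $\theta$ vanishes on $N_W$. So $N_W$ is the outer unit normal bundle of a $C^3$ sphere $\Sigma$, bounding a domain $\Omega$. The field $V_W=W+\nu$ is tangent to $\Sigma$, that is, $W\cdot\nu=-1$ on $\Sigma$. We may assume that $V_W$ has Lipschitz constant at most $1/8$.

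For $W_0$, the Hamiltonian vanishes on the outer normal bundle of $S^2$, which is therefore invariant. Thus $\Sigma=S^2$ and $V_{W_0}=\eps V$. Fix $\eps$ and let $W$ be close to $W_0$. Let $K_W\subset\Sigma$ be the complement of the unstable manifold of the source near $x_s$. By structural stability of Morse--Smale fields \cite{PM}, $K_W$ is homeomorphic to $K$ and close to it.

Take $q_0$ close to $(1+h)x_s$, with $h>0$ small. The order of choices is $\eps$, then $h$, then the neighbourhood of $(W_0,(1+h)x_s)$. We prove that $\overline A\setminus A=K_W$.

\smallskip
\emph{Motion near $\Sigma$.}
Let $d$ be the signed distance to $\Sigma$, negative in $\Omega$, and $x$ the nearest point on $\Sigma$. We work in the region $|d|\le1/2$. There $DW$ is close to minus the identity, so $\nabla d\cdot W=-1-kd$ with $1/2\le k\le2$. Along any admissible curve, with $w=|u-\nabla d|$,
\begin{equation}\label{eq:collar}
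\dot d\le-kd-\tfrac12w^2,\qquad|\dot x-V_W(x)|\le C(|d|+w).
\end{equation}
The first inequality is an equality for $u=\nabla d$. It shows that no admissible curve leaves $\Omega$.

\smallskip
\emph{Accessible points.}
The current is weak on the ball $|q|\le2/3$, which is reached from $q_0$ by drifting. So this ball lies in $A$. From any other point of $\Omega$, the control $u=\nabla d$ leads backward in time to this ball. Hence $\Omega\subset A$.

For $W_0$, the drift from $(1+h)x_s$ passes through $x_s$. By (P2), a fixed neighbourhood of $x_s$ lies in $A$ for all nearby pairs $(W,q_0)$. Since the orbits of $V_W$ are admissible, $\Sigma\setminus K_W\subset A$.

By \eqref{eq:collar}, a point with $d>0$ can only be reached in time at most $2\log(d(q_0)/d)$. By (P1), $A$ is therefore closed in $M\setminus\overline\Omega$. This proves $\overline A\setminus A\subset K_W$.

\smallskip
\emph{Inaccessible points.}
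Suppose an admissible curve on $[0,T]$ goes from $q_0$ to a point of $K_W$. Then $d\ge0$ along it, and \eqref{eq:collar} gives
\[
d(t)\le e^{-t/2}d(q_0),\qquad\int_0^Te^{t/2}w^2\,dt\le2d(q_0).
\]
Compare $x(t)$ with the orbit of $V_W$ having the same end point. This orbit stays in $K_W$. The Gronwall and Cauchy--Schwarz inequalities yield
\[
\dist(x(0),K_W)\le C\int_0^Te^{t/8}(d+w)\,dt\le C\sqrt{d(q_0)},
\]
with $C$ independent of $T$ and $h$. The left side is close to $\dist(x_s,K)>0$, so this is false for small $h$. Thus $K_W\cap A=\emptyset$, while $K_W\subset\overline\Omega\subset\overline A$.

\smallskip
\emph{Consequences.}
The value function is infinite on $K_W$ and lower semicontinuous, hence continuous there. At any other point of $\partial A$ it is finite, and infinite at points arbitrarily close. Finally, if $A$ were a union of open simplices, the compact set $\overline A\setminus A$ would be a subcomplex, hence locally connected.
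\end{proof}

\section{Conclusion}

For navigation problems with smooth strongly convex velocity sets, Lipschitz stability of accessibility is decided by the growth of the adjoint vector along abnormal lines. Up to dimension four, bounded adjoint vectors occur only for a closed null set of speeds. At all other speeds there are finitely many control sets, they are stable, and the value function has at most logarithmic growth. The case study shows that, already in dimension three, these properties do not lead to a finite cell decomposition of accessibility sets.

The bound on the dimension comes only from the volume $\delta^{n/4}$ of the tubes in Theorem \ref{thm:sard}. We do not know whether critical speeds can have positive measure for a smooth current in dimension five or more, nor whether the number of control sets is generically finite there.

\end{document}
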